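# What Does a Default Policy Select? Minimum Cuts and Path Collapse in Regularized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The log barrier, and more generally a forward KL penalty toward a default policy, is added to policy gradient methods to keep every action in play. Existing theory bounds the value lost at the stationary points of this objective, but it does not say which policies those points are. We show that the regularizer acts as a sparsity penalty on the states the agent visits. In every finite MDP, as the regularization weight $\lambda$ and the restart probability vanish, the maximizers select a minimum cut between the start states and the agent's mistakes, with capacities given by the default. Their error is $\lambda$ times the weight of this cut, up to $o(\lambda)$. In shortest-path tasks the effect extends to all local maxima. Under explicit inverse-polynomial conditions, log-barrier policy gradient converges from almost every initialization to a policy concentrated on one shortest path, and every shortest path has its own local maximum. We also determine the multitask default with the smallest asymptotic error when optimal actions are unique.

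## 1 INTRODUCTION

Regularized policy optimization (RPO) trains an agent to collect reward while staying near a *default policy*. Much of its theory concerns one penalty: the KL divergence from the default to the learned policy, averaged uniformly over states. With a uniform default this is the log barrier, for which Agarwal et al. (2021) proved polynomial convergence of softmax policy gradient. Moskovitz et al. (2022) treated general defaults. They bounded the error through the total variation (TV) distance $\alpha(s)$ between the default and an optimal policy, and they used that bound to design defaults for families of tasks.

These results certify that the learned policy has high value. Many tasks, however, can be solved in many ways, and then the regularizer chooses among the solutions. This raises our first question.

***Q1:** Which optimal behavior does a default policy select, and exactly how much value does it cost?*

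Since the penalty is infinite whenever an action is dropped, one expects it to spread the agent over all optimal routes. It does so in a bandit. In an MDP there is a competing effect. Departing from the default costs the same at every state, while mistakes cost value only at states that are visited. The agent can therefore save by avoiding a region altogether. The less a region is visited, the worse the agent behaves there, and the more reason it has to stay away. This feedback prompts a second question.

***Q2:** Does the default determine where gradient ascent ends up?*

Our contributions are as follows.

- We show that $\alpha(s)$ is the coefficient of a hidden logarithmic penalty on visits to $s$. For every finite MDP we identify the limiting maximizers as minimum cuts and compute their exact first-order error (Lemma 4.1, Theorem 4.2).
- In layered tasks, including gridworlds and mazes with the plain log barrier, we prove that every local maximum concentrates on one optimal path and that every optimal path occurs. The result is non-asymptotic, and the constant in its condition on the default is sharp (Theorem 4.3).
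- We show that the maximizers still concentrate their visits under fully uniform restarts (Theorem 4.4).
- We give a setting in which the TV barycenter is exactly the best multitask default, and we show what replaces it when tasks visit different states (Corollary 5.1).

## 2 THE REGULARIZED OBJECTIVE

**Tasks.** Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with $r\in[0,1]$, $\gamma\in(0,1)$ and $S=|\mathcal S|$. For a policy $\pi$ and start distribution $\mu$, the occupancies are
$$x^\pi_\mu(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad x^\pi_\mu(s,a)=x^\pi_\mu(s)\pi(a|s).$$
They satisfy
$$\sum_a x(s,a)=\mu(s)+\gamma\sum_{s',a'}P(s|s',a')\,x(s',a'). \tag{2.1}$$
Conversely, a positive solution of (2.1) is the occupancy of the policy $x(s,a)/x(s)$ (Puterman, 1994, §6.9).

Let $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$, and let $\mathcal A^\star(s)$ be the set of actions with zero gap. We assume that some gap is positive and write $\Delta$ for the smallest positive gap. The performance difference lemma (Kakade and Langford, 2002) states that
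$$V^{\pi'}(\mu)-V^\pi(\mu)=\sum_{s,a}x^{\pi'}_\mu(s,a)A^\pi(s,a),$$
where $A^\pi=Q^\pi-V^\pi$. In particular, the error of $\pi$ is
$$\mathcal E_\mu(\pi):=V^\star(\mu)-V^\pi(\mu)=\sum_{s,a}x^\pi_\mu(s,a)\Delta(s,a). \tag{2.2}$$

**Defaults.** Fix a default $\pi_0$ with $p:=\min_{s,a}\pi_0(a|s)>0$, and put
$$\alpha(s)=\sum_{a\notin\mathcal A^\star(s)}\pi_0(a|s),\qquad \bar\alpha=\frac1S\sum_s\alpha(s).$$
Thus $\alpha(s)$ is the TV distance from $\pi_0(\cdot|s)$ to the nearest optimal action distribution.

**Training.** Policies are tabular softmax, $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. Training starts from
$$\mu=(1-\sigma)\rho+\sigma\,\mathrm{Unif}_{\mathcal S},$$
where $\sigma$ is the *restart probability*. Up to an additive constant, the objective of Moskovitz et al. (2022) is
$$\mathcal J(\theta)=V^{\pi_\theta}(\mu)+\tau\sum_{s,a}\pi_0(a|s)\log\pi_\theta(a|s),\qquad \tau:=\lambda/S>0. \tag{2.3}$$
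Its gradient is
$$\partial_{s,a}\mathcal J=x^{\pi}_\mu(s,a)A^\pi(s,a)+\tau\big(\pi_0(a|s)-\pi(a|s)\big). \tag{2.4}$$
Maximizers exist because $\mathcal J\to-\infty$ when any action probability vanishes. A point is *second-order stationary* if $\nabla\mathcal J=0$ and $\nabla^2\mathcal J\preceq0$. Every local maximizer is such a point.

## 3 RELATED WORK

**Guarantees for this objective.** At a stationary point of (2.3), Lemma 4.3 of Moskovitz et al. (2022), which refines Theorem 5.2 of Agarwal et al. (2021), gives
$$\mathcal E_\rho(\pi)\le\lambda\bar\alpha\,\big\|x^{\pi^\star}_\rho/\mu\big\|_\infty. \tag{3.1}$$
The norm is the distribution mismatch coefficient divided by $1-\gamma$, and it can grow like $1/\sigma$. Other work on the log barrier handles sampled gradients (Zhang et al., 2021) and exploration in bandits (Cesani et al., 2026). We know of no earlier description of which optimal policy (2.3) selects in an MDP.

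**Penalties paid along the trajectory.** When a strictly convex penalty is subtracted from the reward at each step, dynamic programming applies and the optimum is unique (Neu et al., 2017; Geist et al., 2019). Such objectives have favorable landscapes (Bhandari and Russo, 2024; Labbi et al., 2026). The work closest to ours is that of Müller and Cayci (2024), who answer the analogue of Q1 for entropy regularization. There the error is exponentially small and the limit is a generalized maximum-entropy optimal policy. Hu et al. (2022) find a similar bias in actor-critic.

**Collapse and sparsity.** GX-Chen et al. (2025) explain mode collapse under sequence-level KL penalties through unequal rewards or reference probabilities. In their setting, equally rewarded outcomes keep their reference ratios. Sinha et al. (2026) attribute collapse to the expected-return objective. Here the regularizer causes it, even with equal rewards and a uniform default.

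Two classical ideas inform our analysis. Logarithmic penalties promote sparsity (Candès et al., 2008), and concave costs concentrate network flows (Zangwill, 1968; Banavar et al., 2000). The thresholding step in the proof of Theorem 4.2 adapts the standard rounding of the minimum cut linear program.

## 4 A SELECTION THEORY FOR DEFAULT POLICIES

We begin with global maximizers and then turn to the points that gradient ascent finds. Proofs for this section are in the appendix.

### 4.1 A Hidden Penalty on Visits

Substitute $\log\pi(a|s)=\log x(s,a)-\log x(s)$ into (2.3) for each suboptimal action. This leaves a term $-\tau\alpha(s)\log x(s)$ at each state, and that term survives in the limit.

**Lemma 4.1** (Visitation penalty). *Fix $\mu$ with full support. As $\lambda\to0$, every limit point of maximizing policies is an optimal policy, and among optimal policies it minimizes*
$$\Psi(\pi)=\sum_s\Big[\alpha(s)\log\frac{x^\pi_\mu(s)}{\mu(s)}+\sum_{a\in\mathcal A^\star(s)}\pi_0(a|s)\log\frac1{\pi(a|s)}\Big].$$

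The second term is the expected pressure toward diversity. The first is a log-sum sparsity penalty whose weights are the TV errors of the default. Its effect grows as restarts become rare.

### 4.2 Minimum Cuts

Let $R(\pi)=\{s:x^\pi_\rho(s)>0\}$ be the set of states that $\pi$ visits from $\rho$. Define
$$\mathrm{cut}(\pi)=\frac1S\sum_{s\in R(\pi)}\ \sum_{a:\,\pi(a|s)=0}\pi_0(a|s),\qquad c^\star=\min\{\mathrm{cut}(\pi):\mathcal E_\rho(\pi)=0\}.$$
Equivalently, give each state-action pair the capacity $\pi_0(a|s)/S$. Then $c^\star$ is the least capacity that must be deleted so that no suboptimal action can be reached from $\rho$, while every reachable state keeps at least one action.

**Theorem 4.2** (Minimum cut law). *Fix any MDP and default. Let $\lambda_n\to0$ and $\sigma_n\to0$ at arbitrary relative rates, allowing $\sigma_n=0$. Let $\pi_n$ be stationary points of the corresponding objectives, with $\pi_n\to\bar\pi$.*

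*(a) If $\mathcal E_\rho(\bar\pi)=0$, then $\mathcal E_\rho(\pi_n)/\lambda_n\to\mathrm{cut}(\bar\pi)$.*

*(b) If the $\pi_n$ are maximizers, then $\mathcal E_\rho(\bar\pi)=0$ and $\mathrm{cut}(\bar\pi)=c^\star$.*

*Consequently, every sequence of maximizers has error $(c^\star+o(1))\lambda_n$.*

The policy that uses all optimal actions shows that $c^\star\le\bar\alpha$, and equality holds when $\rho$ has full support. For maximizers, the theorem therefore replaces (3.1) by an asymptotic equality with no horizon or mismatch factor. The coefficient $c^\star$ depends on the MDP only through the supports of $P$ and $\rho$ and the sets $\mathcal A^\star(s)$.

As an example, consider a *diamond*. The start state $s$ has two optimal actions $a_1,a_2$, leading to states $t_1,t_2$, whose optimal actions lead to a terminal state. Dropping route $i$ replaces $\alpha(t_i)$ in the cut by $\pi_0(a_i|s)$. Both routes survive in the limit if $\pi_0(a_i|s)>\alpha(t_i)$ for both $i$. One is abandoned if either inequality is strictly reversed.

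### 4.3 Path Collapse

The comparison found in the diamond also governs local maxima in long tasks.

Call a task *layered* if it satisfies the following conditions.

- Transitions are deterministic. We write $sa$ for the successor of $s$ under $a$.
- Each state has a level in $\{0,\dots,H\}$. States of level $0$ are absorbing, and all their actions are optimal.
- Every optimal action at level $j\ge1$ leads to level $j-1$. Suboptimal actions may lead anywhere.
- The distribution $\rho$ is a point mass at a state $s_L$ of level $L\ge1$.

An *optimal path* is a sequence $s_L,a_L,\dots,a_1,s_0$ with $a_j\in\mathcal A^\star(s_j)$ and $s_{j-1}=s_ja_j$. A policy follows it with probability $\prod_j\pi(a_j|s_j)$.

A *fork* is a state of positive level with at least two optimal actions. The task has *margin* $m\in(0,1)$ if, at every fork $s$, the optimal actions have distinct successors and
$$\pi_0(a|s)\le(1-m)\,\alpha(sa)\qquad\text{for all }a\in\mathcal A^\star(s). \tag{4.1}$$

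Navigation to an absorbing goal, with reward $1$ at the goal and $0$ elsewhere, is layered by distance to the goal and has $\Delta\ge\gamma^H$. With the uniform default, two standard families have margin $1/2$.

- In an open grid with four moves, at most two moves are optimal at each non-goal cell.
- In any connected maze or undirected graph, take one action per neighbor and let the remaining actions, at least one, stay in place. After an optimal move out of a fork, both going back and staying are suboptimal.

**Theorem 4.3** (Path collapse). *Consider a layered task with margin $m$. Let $0<\epsilon\le mp/8$ and $K=\big(8HS/(mp)\big)^{2/m}$, and suppose that*
$$0<\sigma\le\frac{\epsilon\, m\,\gamma^H}{16S^2K},\qquad 0<\lambda\le\frac{\epsilon\,\sigma\Delta}{H^2}.$$

*(a) Every second-order stationary point of $\mathcal J$ follows a single optimal path with probability at least $1-2\epsilon$.*

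*(b) Every optimal path is followed with probability at least $1-2\epsilon$ by some local maximizer of $\mathcal J$.*

*(c) For any step size $0<\eta<\big(8/(1-\gamma)^3+2\lambda/S\big)^{-1}$ and Lebesgue-almost every initialization, gradient ascent converges to a point described by (a).*

Take the $n\times n$ grid with start and goal at opposite corners and $\gamma=1-1/n$. For fixed $\epsilon$, both $\sigma$ and $\lambda$ can be inverse polynomial in $n$. The plain log-barrier objective then has at least $\binom{2n-2}{n-1}$ distinct locally maximizing policies, and each local maximizer nearly always takes one route.

The requirement $\lambda\ll\sigma$ is the regime in which (3.1) is informative. The diamond shows that $1-m$ in (4.1) cannot be replaced by any constant larger than $1$. By Theorem 4.2(a), as $\epsilon\to0$ the local maximum on a given path has error $(1+o(1))\,\tau\sum_j\big(1-\pi_0(a_j|s_j)\big)$.

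The proof has two parts. A Hessian calculation shows that the smaller branch of a fork carries at most a constant multiple of the occupancy that has already left the main path. Iterating this alone would lose a factor exponential in $H$. To avoid that loss, we show that occupancy weighted by a fractional power of the value gap cannot grow away from the path.

### 4.4 Uniform Restarts

If $\mu$ is uniform, no state can be abandoned. The penalty in Lemma 4.1 then gathers the traffic onto a thin set of cells. Write $\log^+z=\max\{\log z,0\}$.

**Theorem 4.4** (Concentration under uniform restarts). *Consider the open $n\times n$ grid, $n\ge2$, with four moves, a corner goal, uniform $\mu$ and uniform $\pi_0$. Let $\bar\pi$ be a limit point of maximizers as $\lambda\to0$, and let $N(s)=x^{\bar\pi}_\mu(s)/\mu(s)$. For every integer $1\le w\le n$,*
$$\sum_{s\ne\mathrm{goal}}\log^+\frac{N(s)}{w^2}\le\frac{30\,n^2\log n}{w}.$$
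*If $\gamma\ge1-1/(4n)$, then all but an $O(n^{-1/3})$ fraction of the occupancy outside the goal lies on $O(n^{5/3}\log n)$ of the $n^2$ cells.*

## 5 DEFAULTS FOR MULTITASK LEARNING

An exact error formula lets us optimize the default directly. Draw $M_k$ from a finite family of tasks on shared state and action spaces, each with a unique optimal action $\pi_k^\star(s)$ at every state. Moskovitz et al. (2022) propose the TV barycenter, which is greedy with respect to the *habit function* $\xi(s,a)=\Pr(\pi_k^\star(s)=a)$.

Let $R_k$ be the set of states that $\pi_k^\star$ visits from the start distribution of $M_k$. Define the *visited habit function*
$$\xi^{\mathrm{vis}}(s,a)=\Pr\big(s\in R_k,\ \pi_k^\star(s)=a\big).$$

**Corollary 5.1** (Best default). *As $\lambda,\sigma\to0$, the expected error of the regularized maximizers, divided by $\lambda$, tends to*
$$\frac1S\sum_{s,a}\xi^{\mathrm{vis}}(s,a)\big(1-\pi_0(a|s)\big).$$
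*The infimum over defaults is approached as $\pi_0$ tends to a greedy policy for $\xi^{\mathrm{vis}}$.*

*Proof.* A policy with zero error agrees with $\pi_k^\star$ on $R_k$, so $c_k^\star=\frac1S\sum_{s\in R_k}\big(1-\pi_0(\pi_k^\star(s)|s)\big)$. Apply Theorem 4.2 and average over $k$. The resulting expression is linear in each $\pi_0(\cdot|s)$. ∎

If every task visits every state, the TV barycenter minimizes the true asymptotic error as well as its upper bound. Otherwise it can be worse than the uniform default. Take $S\ge3$ absorbing states, two actions and $S$ equally likely tasks. Task $k$ starts in state $k$, rewards action 1 there, and rewards action 2 elsewhere. The barycenter always plays action 2, and its expected TV error is only $1/S$ at each state. Yet its error coefficient is $1/S$, compared with $1/(2S)$ for the uniform default and $0$ for the visited habit.

## 6 COMPARISON WITH OTHER REGULARIZERS

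Changing either the direction of the divergence or the weighting of states changes the picture.

Suppose first that we keep uniform state weights but use $\mathrm{KL}(\pi,\pi_0)$. This penalty is continuous on the compact set of policies. For fixed full-support $\mu$, the maximizers therefore converge to the optimal policy with least penalty, which is $\pi_0(\cdot|s)$ conditioned on $\mathcal A^\star(s)$. All optimal routes survive.

This policy also spreads its visits in the grid of Theorem 4.4. At cells off the two boundary lines through the goal, $N(s)$ is at most one plus the average of the two predecessors' values, so $N(s)\le2n$. For $\gamma\ge1-1/(4n)$ these cells carry $\Omega(n^3)$ of a total $O(n^3)$. Hence no set of $o(n^2)$ cells carries almost all the visits.

Suppose instead that we charge the penalty only at visited states, as in Teh et al. (2017) and Galashov et al. (2019). The problem becomes a regularized MDP, whose objective is concave in the occupancy for either direction of the KL. The separated local maxima of Theorem 4.3 cannot occur. Uniform and on-policy state weights are thus not interchangeable when the question is which behavior is learned.

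## 7 DISCUSSION

For the objective (2.3), our results give the following answers.

***A1:** With weak regularization and rare restarts, the default selects the cheapest cut separating the start from all mistakes. To first order, the error is $\lambda$ times the weight of that cut.*

***A2:** Not in general. In a layered task where the default is more likely to err just after a fork than to take the branch leading there, gradient ascent commits to one route, and every route is a local maximum.*

The results concern tabular policies and exact gradients, and the selection effects require ties between optimal actions. The constants in Theorem 4.3 are conservative, and we do not bound the time needed for collapse. Theorem 4.4 covers global maximizers only, and we do not know whether it holds for all local maxima. It would also be useful to know whether collapse occurs with function approximation, when a forward KL penalty is evaluated on a fixed buffer of states.

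## A Appendix Overview

Appendix B proves Lemma 4.1 and Theorem 4.2. Appendix C proves Theorem 4.3, and Appendix D proves Theorem 4.4.

## B Results for general MDPs

### B.1 Proof of Lemma 4.1

For a positive policy and a suboptimal pair, let
$$z(s,a)=\frac{x^\pi_\mu(s,a)\Delta(s,a)}{\tau\,\pi_0(a|s)}.$$
By (2.2) and $\pi(a|s)=x(s,a)/x(s)$,
$$\frac{V^\star(\mu)-\mathcal J}{\tau}=\Psi(\pi)+\sum_{s}\sum_{a\notin\mathcal A^\star(s)}\pi_0(a|s)\big(z(s,a)-1-\log z(s,a)\big)+C_\lambda,$$
where $C_\lambda$ does not depend on $\pi$. The first two terms are nonnegative.

Let $\pi'$ be an optimal policy with $\Psi(\pi')<\infty$. One exists, since we may use all optimal actions. Give each suboptimal action the probability $\tau\pi_0(a|s)/\big(\Delta(s,a)x^{\pi'}_\mu(s)\big)$ and rescale the other probabilities. As $\lambda\to0$, this policy tends to $\pi'$ and all its values $z(s,a)$ tend to $1$.

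Hence, along maximizers, the sum of the first two terms has limit superior at most $\Psi(\pi')$. The values $z(s,a)$ stay bounded, so every limit point $\bar\pi$ is optimal. Lower semicontinuity of $\Psi$ gives $\Psi(\bar\pi)\le\Psi(\pi')$. ∎

### B.2 Proof of Theorem 4.2

Write $x_n=x^{\pi_n}_{\mu_n}$. By continuity, $x_n\to x^{\bar\pi}_\rho$.

**Part (a).** At a stationary point, (2.4) gives
$$x_n(s)A^{\pi_n}(s,a)=\frac{\lambda_n}{S}\Big(1-\frac{\pi_0(a|s)}{\pi_n(a|s)}\Big).$$
Since $V^{\bar\pi}(\rho)=V^\star(\rho)$, the performance difference lemma yields
$$\frac{\mathcal E_\rho(\pi_n)}{\lambda_n}=\frac1S\sum_{s\in R(\bar\pi)}\frac{x_\rho^{\bar\pi}(s)}{x_n(s)}\Big(1-\sum_{a:\,\bar\pi(a|s)>0}\pi_0(a|s)\frac{\bar\pi(a|s)}{\pi_n(a|s)}\Big).$$
Both kinds of ratio tend to $1$, so the right side tends to $\mathrm{cut}(\bar\pi)$.

**Part (b).** We suppress $n$ and assume $\lambda,\sigma\le1/2$. Constants in $O(\cdot)$ depend only on the MDP and the default. Put
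$$\Lambda=\log\frac1\lambda,\qquad\Sigma=\log\frac1{\max\{\sigma,\lambda\}}\le\Lambda.$$
Let $B(t)=c^\star$ on $[0,\Sigma]$ and $B(t)=\bar\alpha$ on $(\Sigma,\Lambda]$. A maximizer of $\mathcal J$ minimizes
$$G(\pi)=\frac{\mathcal E_\mu(\pi)}\lambda+\frac1S\sum_{s,a}\pi_0(a|s)\log\frac1{\pi(a|s)}.$$

*Upper bound.* Let $\pi^\circ$ attain $c^\star$, and let $R=R(\pi^\circ)$. By (2.2), $\pi^\circ$ uses only optimal actions on $R$. Define $\pi(a|s)\propto\omega(s,a)$, where
$$\log\omega(s,a)=-\Sigma\,\mathbf 1[s\in R,\ \pi^\circ(a|s)=0]-(\Lambda-\Sigma)\,\mathbf 1[a\notin\mathcal A^\star(s)].$$
The largest weight at each state is $1$, so $\omega/|\mathcal A|\le\pi\le\omega$. The penalty in $G$ is therefore at most $\int_0^\Lambda B+\log|\mathcal A|$.

The set $R$ contains the support of $\rho$ and is closed under the actions of $\pi^\circ$. So the occupancy outside $R$ is $O(\sigma+e^{-\Sigma})=O(e^{-\Sigma})$. A suboptimal action has probability at most $e^{-\Lambda}$ inside $R$ and at most $e^{\Sigma-\Lambda}$ outside. Thus $\mathcal E_\mu(\pi)=O(\lambda)$, and
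$$\min G\le\int_0^\Lambda B(t)\,dt+O(1). \tag{B.1}$$

*Lower bound.* Let $\pi$ be a maximizer, with occupancy $x$, and let $z=\mathcal E_\mu(\pi)/\lambda$. For $t\ge0$, call a state or a pair *heavy* if its occupancy is at least $e^{-t}$. Set
$$W(t)=\frac1S\sum_{s,a}\pi_0(a|s)\,\mathbf 1[x(s,a)<e^{-t}\le x(s)].$$
Each indicator has integral at most $\log(1/\pi(a|s))$, so $G(\pi)\ge z+\int_0^\Lambda W$.

Fix $M>\max\{|\mathcal A|,\ 1/(\gamma P_{\min}),\ 2/\rho_{\min}\}$, where the minima are over positive entries. Call $t$ *clean* if no state or pair has occupancy in $[e^{-t}/M,e^{-t})$. The other values of $t$ have total measure $O(1)$. For clean $t$, the choice of $M$ ensures that

- every state in the support of $\rho$ is heavy;
- every heavy state has a heavy action;
- every possible successor of a heavy pair is heavy.

If also $e^{-t}>z\lambda/\Delta$, then (2.2) shows that every heavy pair is optimal. A policy that randomizes over the heavy actions at each heavy state then visits only heavy states, has zero error, and has cut at most $W(t)$. Hence $W(t)\ge c^\star$.

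If in addition $\Sigma+\log S<t\le\Lambda$, then $\sigma=e^{-\Sigma}$ and $x(s)\ge\sigma/S\ge e^{-t}$ for every $s$. All states are then heavy, so $W(t)\ge\bar\alpha$.

It follows that $W\ge B$ on $[0,\Lambda]$ outside a set of measure at most $O(1)+\log^+z$. Using $0\le B\le1$, $\log^+z\le z/2$ and (B.1), we obtain
$$\frac z2+\int_0^\Lambda\big(W(t)-B(t)\big)_+\,dt=O(1). \tag{B.2}$$

*The limit.* By (B.2), $z$ is bounded, so $\mathcal E_\rho(\bar\pi)=0$. Fix any $t\ge0$ for which $e^{-t}$ is smaller than all positive entries $x_\rho^{\bar\pi}(s,a)$. For all large $n$ we have $W(t)=\mathrm{cut}(\bar\pi)$ and $t\le\Sigma$. Such $t$ form a half-line, so Fatou's lemma and (B.2) force $\mathrm{cut}(\bar\pi)\le c^\star$. Equality follows from the definition of $c^\star$.

The last assertion of the theorem follows from (a) and (b) by passing to convergent subsequences. ∎

## C Results for layered tasks

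Assume the hypotheses of Theorem 4.3. For a softmax policy $\pi$ with occupancy $x=x^\pi_\mu$, define
$$\delta(s)=\frac{V^\star(s)-V^\pi(s)}\tau,\qquad f(s)=x(s)\delta(s),\qquad u(s)=\sum_{a\notin\mathcal A^\star(s)}\pi(a|s).$$
For optimal $a$, let $f(s,a)=\gamma x(s,a)\delta(sa)$, and let $g(s)=\sum_{a\in\mathcal A^\star(s)}f(s,a)$. All of these are nonnegative, and $\delta=0$ at level $0$. We also put
$$q=1-\frac m2,\qquad\tilde\alpha=\Big(1-\frac m4\Big)\alpha,\qquad\text{so that}\qquad\Big(1-\frac{3m}4\Big)\alpha\le q\tilde\alpha.$$

For optimal $a$ we have $A^\pi(s,a)=\tau\big(\delta(s)-\gamma\delta(sa)\big)$. Thus (2.4) becomes
$$\tau^{-1}\partial_{s,a}\mathcal J=\pi_0(a|s)+\pi(a|s)\big(f(s)-1\big)-f(s,a). \tag{C.1}$$
Call $\theta$ *balanced* if $\sum_{a\in\mathcal A^\star(s)}\partial_{s,a}\mathcal J=0$ for every $s$. Stationary points are balanced. At a balanced point, summing (C.1) gives
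$$\big(1-u(s)\big)f(s)=g(s)+\alpha(s)-u(s). \tag{C.2}$$

### C.1 First-order estimates

**Lemma C.1** (Balanced points). *At a balanced point, for every state $s$:*

1. $\delta(s)\le HS/\sigma$;
2. $u(s)\le\epsilon/H$ *and* $u(s)\le m\alpha(s)/8$;
3. $g(s)\le f(s)-\tilde\alpha(s)$;
4. $f(s)\le2S$.

*Moreover, $\sum_sx(s)u(s)\le\sigma$.*

*Proof.* We have $g(s)\le(1-u(s))\,x(s)\max_{a\in\mathcal A^\star(s)}\delta(sa)$. Since $\alpha(s)\le1$, (C.2) gives
$$\delta(s)\le\max_{a\in\mathcal A^\star(s)}\delta(sa)+\frac1{x(s)}.$$
As $x(s)\ge\sigma/S$, item 1 follows by induction on the level.

Equation (2.2), started at $s$, gives $u(s)\Delta\le\tau\delta(s)$. Hence $u(s)\le\lambda H/(\sigma\Delta)\le\epsilon/H$. If $\alpha(s)=0$, then $u(s)=0$. Otherwise $\alpha(s)\ge p$, and $u(s)\le\epsilon\le m\alpha(s)/8$. This proves item 2. Item 3 follows because (C.2) gives $g\le f-\alpha+u$.

Let $F_j$ be the sum of $f$ over level $j$, and let $S_j$ be the number of states at that level. By (2.1), the sum of $g$ over level $j\ge1$ is at most $F_{j-1}$. So (C.2) gives
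$$(1-\epsilon/H)F_j\le F_{j-1}+S_j,\qquad F_0=0.$$
Therefore $F_j\le S(1-\epsilon/H)^{-H}\le S/(1-\epsilon)\le2S$, which proves item 4. Finally,
$$\sum_sx(s)u(s)\le\frac\tau\Delta\sum_jF_j\le\frac{2H\lambda}\Delta\le\sigma.\qquad∎$$

Let $\nu(t)$ be the inflow to a state $t$ from restarts and suboptimal actions:
$$\nu(t)=\frac\sigma S+\gamma\sum_{(s,a):\ a\notin\mathcal A^\star(s),\ sa=t}x(s,a).$$
At a balanced point, $\sum_t\nu(t)\le2\sigma$.

Consider an initial segment $s_L,a_L,\dots,a_{k+1},s_k$ of an optimal path, where $0\le k\le L$. Its *leaks* are the pairs $(s_j,b)$ with $j>k$ and $b\in\mathcal A^\star(s_j)\setminus\{a_j\}$. A state is *stray* if it is not on the segment and has level at least $\max\{k,1\}$.

By (4.1), the successor of a leak has $\alpha>0$, so it has $\alpha\ge p$ and positive level. Distinct leaks lead to distinct stray states, so there are at most $S$ leaks.

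Suppose that $\theta$ is balanced and every leak has probability at most $\epsilon/S$. By Lemma C.1(2) and a union bound,
$$\prod_{j>k}\pi(a_j|s_j)\ge1-2\epsilon. \tag{C.3}$$

**Lemma C.2** (Leaks do not compound). *Let $\theta$ be balanced. Suppose that every leak of a segment satisfies $\pi(b|s_j)\le\epsilon/S$ and $\partial_{s_j,b}\mathcal J\ge0$. Then every leak satisfies $\gamma x(s_j,b)\le K\sigma$.*

*Proof.* For a stray state $t$, let $\ell(t)=\gamma x(s_j,b)$ if the leak $(s_j,b)$ leads to $t$, and let $\ell(t)=0$ if no leak does. Put $y(t)=x(t)-\ell(t)\ge0$. If a leak leads to $t$, then (C.1), (4.1) and Lemma C.1(4) give
$$\ell(t)\delta(t)\le\pi_0(b|s_j)+2\epsilon\le\Big(1-\frac{3m}4\Big)\alpha(t)\le q\tilde\alpha(t). \tag{C.4}$$
The inequality $\ell\delta\le q\tilde\alpha$ is trivial at the other stray states.

We claim that every stray state $t$ satisfies
$$\sum_{c\in\mathcal A^\star(t)}\gamma x(t,c)\,\delta(tc)^q\le y(t)\,\delta(t)^q. \tag{C.5}$$
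If $\delta(t)=0$, then $g(t)=0$ by Lemma C.1(3), and both sides vanish. Otherwise, Hölder's inequality bounds the left side by $x(t)^{1-q}g(t)^q$. Omitting the argument $t$, we have
$$x^{1-q}g^q\le x\,\delta^q\Big(1-\frac{\tilde\alpha}{f}\Big)^q\le\delta^q\Big(x-\frac{q\tilde\alpha}\delta\Big)\le\delta^q(x-\ell).$$
The three steps use Lemma C.1(3), the inequality $(1-z)^q\le1-qz$ on $[0,1]$, and (C.4). This proves (C.5).

Let $Y_j$ be the sum of $y\,\delta^q$ over stray states of level $j$, with $Y_{H+1}=0$. For such a state, $y(t)$ equals $\nu(t)$ plus the inflow through optimal actions from stray states of level $j+1$. By (C.5),
$$Y_j\le Y_{j+1}+\sum_{t\text{ of level }j}\nu(t)\delta(t)^q.$$
Summing over levels and using Lemma C.1(1) gives $Y_j\le2\sigma(HS/\sigma)^q$.

Now let $t$ be the successor of a leak. Then $f(t)\ge\tilde\alpha(t)\ge p/2$. By (C.4), $\ell(t)\le q\,x(t)$, so $y(t)\ge\frac m2x(t)$. Therefore
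$$\frac m2\,x(t)^{1-q}\Big(\frac p2\Big)^q\le y(t)\delta(t)^q\le2\sigma^{1-q}(HS)^q.$$
Since $1-q=m/2$, this gives $(x(t)/\sigma)^{m/2}\le8HS/(mp)$. Hence $\ell(t)\le x(t)\le K\sigma$. ∎

### C.2 Proof of Theorem 4.3(a)

In occupancy coordinates,
$$\mathcal J=\sum_{s,a}r(s,a)x(s,a)+\tau\Big[\sum_{s,a}\pi_0(a|s)\log x(s,a)-\sum_s\log x(s)\Big].$$
Let $v$ solve (2.1) with $\mu=0$, and write $v(s)=\sum_av(s,a)$. For small $|\zeta|$, the vector $x+\zeta v$ is a positive solution of (2.1). It therefore lifts to a smooth curve of logits through $\theta$. At a second-order stationary point, the second derivative of $\mathcal J$ along this curve is nonpositive, which means
$$\sum_t\Big[\frac{v(t)^2}{x(t)^2}-\sum_c\pi_0(c|t)\frac{v(t,c)^2}{x(t,c)^2}\Big]\le0. \tag{C.6}$$

Build a path from $s_L$ by always choosing a most probable optimal action $a_j$. We show by downward induction on the level that all its leaks have probability at most $\epsilon/S$. The claim then follows from (C.3).

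Suppose this holds for the segment ending at $s=s_k$, where $k\ge1$. If $s$ is not a fork, there is nothing to prove. Otherwise let $a=a_k$, and let $b$ be another optimal action at $s$.

*Occupancy near the fork.* By (C.3),
$$\gamma x(s)\ge(1-\sigma)(1-2\epsilon)\gamma^H\ge\gamma^H/2.$$
A stray state receives occupancy only from $\nu$, from leaks, and from stray states one level higher. By Lemma C.2, the total occupancy of the stray states of level $k$, plus the total of $\nu$ on level $k-1$, is at most
$$2\sigma+SK\sigma\le Z:=2SK\sigma.$$
Consequently,
$$x(sc)\le\gamma x(s,c)+Z\qquad\text{for }c\in\{a,b\}. \tag{C.7}$$

*A test direction.* Let $\hat\pi$ be $\pi$ conditioned on optimal actions. Write $x_t^{\hat\pi}$ for its state-action occupancy when started at $t$, and set
$$v=\mathbf 1_{(s,b)}-\mathbf 1_{(s,a)}+\gamma\big(x^{\hat\pi}_{sb}-x^{\hat\pi}_{sa}\big).$$
This solves (2.1) with $\mu=0$. The states $sa$ and $sb$ are distinct and have the same positive level. So $v(s)=0$, $v(sb)=\gamma$ and $v(sa)=-\gamma$.

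For $t\ne s$ we have $v(t,c)=v(t)\hat\pi(c|t)$. The bracket in (C.6) is then $v(t)^2/x(t)^2$ times
$$1-\frac{1-\alpha(t)}{(1-u(t))^2}\ \ge\ \alpha(t)-2u(t)\ \ge\ \tilde\alpha(t)\ \ge\ 0,$$
where we used Lemma C.1(2). Keeping only the terms for $s$, $sa$ and $sb$ gives
$$\sum_{c\in\{a,b\}}\Big[\frac{\gamma^2\tilde\alpha(sc)}{x(sc)^2}-\frac{\pi_0(c|s)}{x(s,c)^2}\Big]\le0.$$

*Conclusion.* By (4.1), $\pi_0(c|s)\le q\tilde\alpha(sc)$. So some $c\in\{a,b\}$ satisfies $\gamma x(s,c)\le\sqrt q\,x(sc)$. By (C.7) and $1-\sqrt q\ge m/4$, this gives $\gamma x(s,c)\le4Z/m$. Since $a$ is a most probable optimal action, $x(s,b)\le x(s,c)$. Hence
$$\pi(b|s)=\frac{\gamma x(s,b)}{\gamma x(s)}\le\frac{16SK\sigma}{m\gamma^H}\le\frac\epsilon S,$$
which completes the induction. ∎

### C.3 Proof of Theorem 4.3(b)

Fix an optimal path. Maximize $\mathcal J$ subject to
$$\theta_{s_j,b}-\theta_{s_j,a_j}\le\log(\epsilon/S)\qquad\text{for every leak }(s_j,b).$$
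The feasible set is nonempty, closed, and invariant under shifting all logits at a state. Modulo these shifts, $\mathcal J$ has compact superlevel sets, so a constrained maximizer $\theta$ exists.

Adding the same constant to all optimal logits at one state preserves feasibility, so $\theta$ is balanced. Lowering the logit of a leak also preserves feasibility, so $\partial_{s_j,b}\mathcal J\ge0$. Every leak has probability at most $\epsilon/S$.

Lemma C.2 with $k=0$ now gives $\gamma x(s_j,b)\le K\sigma$, and (C.3) gives $\gamma x(s_j,a_j)\ge\gamma^H/2$. Therefore
$$e^{\theta_{s_j,b}-\theta_{s_j,a_j}}=\frac{x(s_j,b)}{x(s_j,a_j)}\le\frac{2K\sigma}{\gamma^H}<\frac\epsilon S.$$
No constraint is active, so $\theta$ is an unconstrained local maximizer. By (C.3), it follows the chosen path with probability at least $1-2\epsilon$. ∎

### C.4 Proof of Theorem 4.3(c)

We use three published facts, stated here for maximization.

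1. The gradient of $\mathcal J$ is $\beta$-Lipschitz, with $\beta=8/(1-\gamma)^3+2\lambda/S$ (Moskovitz et al., 2022, Lemma 4.4, following Agarwal et al., 2021).
2. Let $F$ be real analytic, and let $(\theta_i)$ be a bounded sequence. Suppose that, for some $c>0$,
$$F(\theta_{i+1})-F(\theta_i)\ge c\,\|\nabla F(\theta_i)\|\,\|\theta_{i+1}-\theta_i\|,$$
and that $F(\theta_{i+1})=F(\theta_i)$ implies $\theta_{i+1}=\theta_i$. Then $(\theta_i)$ converges (Absil et al., 2005).
3. If $F$ is $C^2$ with $\|\nabla^2F\|\le\beta$ and $\eta<1/\beta$, then the initializations from which gradient ascent converges to a stationary point with a positive Hessian eigenvalue form a null set (Lee et al., 2017, Corollary 2).

The function $\mathcal J$ is real analytic. By fact 1, each step raises it by at least $\frac\eta2\|\nabla\mathcal J\|^2$, so all action probabilities stay bounded away from zero. By (2.4), each sum $\sum_a\theta_{s,a}$ is conserved. The iterates are therefore bounded.

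By fact 2 with $c=1/2$, they converge, and the limit is stationary because the step size is fixed. By fact 3, the limit is second-order stationary for almost every initialization. ∎

## D Results for uniform restarts

*Proof of Theorem 4.4.* Label the cells $(i,j)\in\{0,\dots,n-1\}^2$, with the goal at $(0,0)$. The optimal moves are those that decrease a coordinate. At non-goal cells, $\alpha\in\{1/2,3/4\}$, and at the goal $\alpha=0$. For any optimal policy and non-goal cell $s$, the ratio $x(s)/\mu(s)$ is the sum over all starting cells of the discounted probability of hitting $s$. It therefore lies in $[1,n^2]$.

Let $\mathcal L$ be the set of cells with $w\mid i$ or $w\mid j$. Then $|\mathcal L|\le2n\lceil n/w\rceil\le4n^2/w$, and every cell of $\mathcal L$ has an optimal move that stays in $\mathcal L$.

Modify $\bar\pi$ only at the forks in $\mathcal L$. At each such fork, take a move that stays in $\mathcal L$ with probability $1-n^{-4}$, and take the other optimal move with probability $n^{-4}$. Call the resulting optimal policy $\pi'$, and let $N'=x^{\pi'}_\mu/\mu$. We compare the terms of $\Psi(\bar\pi)$ and $\Psi(\pi')$ cell by cell. All are finite by Lemma 4.1, and the goal terms agree.

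*Cells outside $\mathcal L$.* Trajectories that reach $s$ without touching $\mathcal L$ have the same probability under both policies. They start in the block of at most $w^2$ cells that contains $s$. From any start, the probability under $\pi'$ of ever leaving $\mathcal L$ after touching it is at most $2n\cdot n^{-4}$. So
$$N'(s)\le\min\{N(s),w^2\}+2/n.$$
The action probabilities at $s$ agree. The term of $\Psi(\bar\pi)$ therefore exceeds that of $\Psi(\pi')$ by at least $\frac12\log^+(N(s)/w^2)-2/n$.

*Non-goal cells in $\mathcal L$.* The term of $\Psi(\bar\pi)$ is at least $\frac12\log^+(N(s)/w^2)$. The term of $\Psi(\pi')$ is at most
$$\tfrac34\log n^2+\tfrac14(4\log n+\log2)\le3\log n.$$

By Lemma 4.1, $\Psi(\bar\pi)\le\Psi(\pi')$. Summing over cells gives
$$\sum_{s\ne\mathrm{goal}}\log^+\frac{N(s)}{w^2}\le4n+\frac{24n^2\log n}w\le\frac{30n^2\log n}w.$$

For the last claim, take $w=\lceil n^{1/3}\rceil$. At most $30n^{5/3}\log n$ non-goal cells have $N(s)\ge3w^2$. The remaining non-goal cells contribute $O(n^{8/3})$ to the sum of $N$. If $\gamma\ge1-1/(4n)$, then $\gamma^{2n}\ge1/2$, so
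$$\sum_{s\ne\mathrm{goal}}N(s)\ge\frac12\sum_{i,j}(i+j)=\frac{n^2(n-1)}2.$$
The remaining cells thus carry an $O(n^{-1/3})$ fraction of the occupancy outside the goal. ∎
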